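# The Sudden Emergence of the Pruning Core in Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting dominated vertices shrinks a graph without changing the homotopy type of its clique complex. We determine how much this reduction removes from a random geometric graph G(n,r) in the unit square with growing mean degree. There is a critical radius such that the surviving fraction of vertices is the area of the union of all discs of that radius in the square. The core therefore jumps, at a sharp threshold, from a single vertex to a fraction π/4 of the graph. The jump occurs at r = Θ(n^{-1/5}), which settles the order of the cop-win threshold and improves both published bounds.

## 1 Introduction

Clique complexes of proximity graphs are a basic input of topological data analysis, and their size is a main obstacle to computing with them. The PrunIT algorithm of Akcora, Kantarcioglu, Gel and Coskunuzer [1] deletes dominated vertices first. It rests on two observations. A deletion respects a filtering function if the dominating vertex enters first, and every deletion respects graph distances. In their experiments it removes most vertices of many networks, but under 10% of a data set built from point clouds.

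We use these observations to find the size of the *core*, the graph that remains when no dominated vertex is left. Let G(n,r) have n independent uniform points in the unit square, adjacent when their distance is at most r.

**Size of the core.** Our main result is the following.

**Theorem 1.** *There is a function ρ\*(λ) = Θ(λ^{1/3}) with this property. Suppose λ = nr² → ∞ and rρ\*(λ) → α ∈ [0,∞]. Then asymptotically almost surely (a.a.s.):*

1. *if α > 1/2, the core of G(n,r) is a single vertex;*
2. *if α < 1/2, the core has (1 − (4−π)α² + o(1))n vertices.*

**The cop-win threshold.** One cop catches a robber on a graph exactly when its core is a single vertex [13]. We have rρ\* = Θ((nr⁵)^{1/3}), and G(n,r) is a.a.s. disconnected for bounded λ [14]. So there are constants c, C > 0 such that G(n,r) is a.a.s. cop-win if nr⁵ ≥ C, and a.a.s. not cop-win if nr⁵ ≤ c.

**The contributions are:**

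- a law of large numbers for the core, with a jump from 0 to π/4;
- a sharp cop-win threshold, at n = (1+o(1))·4λρ\*(λ)² for given λ;
- the exact order n^{-1/5} of the threshold radius, with no logarithmic factor.

## 2 Related Work

Deleting a dominated vertex is a strong collapse in the sense of Barmak and Minian [4], used for persistence in [7]. Boissonnat, Dutta, Dutta and Pritam [6] studied the size of the core of Erdős–Rényi clique complexes. The jump in Theorem 1 resembles that of the k-core [15].

The closest work is by Beveridge, Dudek, Frieze and Müller [5]. They proved that G(n,r) is a.a.s. cop-win for r ≥ C(log n/n)^{1/5}, and a.a.s. not cop-win for r ≤ c·log n/√n. Alon and Prałat [3] proved the first bound independently. Property (R1) below comes from [5], and Lemma 3 extends their obstruction from edges to long paths.

We also borrow Lipschitz percolation [9], its use for gluing local barriers to a moving interface [10], and the concentration methods of Kesten [11] and Alexander [2] from first-passage percolation.

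## 3 Pruning and Cores

Write N[u] for the closed neighbourhood of u. A vertex u is *dominated* by v ≠ u if N[u] ⊂ N[v]. *Pruning* means repeatedly deleting a dominated vertex. The core is unique up to isomorphism [4].

Sending each deleted vertex to its dominator, and composing, gives a map φ onto the remaining graph H. It fixes H and sends adjacent vertices to adjacent or equal ones. Hence distances in H are the original distances. As in [1], *f-pruning* deletes u only in favour of a vertex v with f(v) ≤ f(u). It satisfies f(φ(v)) ≤ f(v).

**Lemma 2.** *Let H admit no further f-pruning. Suppose u ∈ H, f(v) ≤ f(u) and φ(v) ≠ u; the last condition is automatic if f(v) < f(u). Then some z ∈ H ∩ N[u] has N[v] ∩ φ⁻¹(z) = ∅.*

*Proof.* The vertex φ(v) does not dominate u in H. Take z ∈ H ∩ N[u] outside N[φ(v)]. ∎

**Lemma 3.** *Suppose that for each b ∈ S there are a, c ∈ S∖{b} such that b is the only vertex v with d(a,v) ≤ d(a,b) and d(c,v) ≤ d(c,b). Then no vertex of S is ever deleted.*

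*Proof.* A vertex dominating the first deleted b ∈ S satisfies both inequalities. ∎

From now on we rescale r to 1. Let V be a Poisson process of intensity λ in the plane. Let G[s] be its graph on the centred square of side s. Then G(n,r) is G[1/r] conditioned to have n vertices. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability O(λ^{-A}) for every A. Put

δ₀ = λ^{-0.95}, δ₁ = λ^{-0.65}, δ₂ = λ^{-0.51}, Λ = λ^{0.24}, R₀ = λ^{1/3}/log λ.

Two vertices within distance δ₀ are *twins*. A vertex is *lonely* if no other lies within δ₂. All but an o(1) fraction of vertices are lonely.

A *marked vertex* is a vertex u with a *halo* B(u), consisting of u and some of its twins. A marked vertex z *shields* u from v if |z−u| ≤ 1 and every point of B(z) is farther than 1 from v. A *trap* is a finite family of marked vertices in which each member u is shielded from every v ∈ V∖B(u) by some member. A vertex may occur with several halos.

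**Lemma 4.** *If G[s] contains a trap, no lonely vertex of the trap is ever deleted.*

*Proof.* We show that φ(u) ∈ B(u) for all members at all times. Suppose a deletion first moves φ(u) to some v ∉ B(u), and let z shield u from v. Before that deletion, φ(z) ∈ B(z) and φ(z) ∈ N[φ(u)] ⊂ N[v]. This is a contradiction. ∎

## 4 The Critical Radius

The critical radius measures how sharply the boundary of a surviving set can bend. Let ν be a unit vector. A member u of a family H of marked vertices is *(ν,β)-held* if H shields it from every v ∈ V∖B(u) such that |v−u| ≤ 2 and v−u is within angle β of −ν.

A *ρ-cap* with apex a and normal ν is a family H containing a, lying within 3Λ of a, such that:

- **(C1)** H lies in the disc of radius ρ whose boundary passes through a with outer normal ν.
- **(C2)** Each member within 2Λ of a is (ν,30°)-held. It is shielded from each twin outside its halo by a member that has no twin.
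- **(C3)** Members u, u′ within Λ of a are joined in H by a path with at most |u−u′|+2 edges.

Let 𝒞(ρ) be the event that some ρ-cap has |a| ≤ λ. It increases with ρ. Define

ρ\*(λ) = inf{ρ : P(𝒞(ρ)) ≥ λ^{-3}}.

Given ρ, let K_t be the centred disc of radius t when t ≤ ρ. When t > ρ, let it be the centred square of side 2t with its corners rounded to radius ρ.

**Theorem 5.** *Fix η ∈ (0,1). Let 1/2 ≤ s = O(λ^{1/3}) and R₀ ≤ ρ = O(λ^{1/3}). A.a.s. one of the following holds:*

- *𝒞(ρ) occurs;*
- *G[s] prunes to one vertex;*
- *s/2 > (1−η)ρ and G[s] prunes into K_{s/2+ηρ}.*

*The same is true if G[s] is conditioned to have λs² vertices.*

*Outline of the proof.* We f-prune with sublevel sets K_t. An outermost survivor on a curved part of ∂K_t is the apex of a cap.

**Theorem 6.** *Fix η ∈ (0,1), and let ρ\* < ρ = O(λ^{1/3}). Let Ω be a convex union of discs of radius (1+2η)ρ, lying within λ of the origin. W.o.p. some trap in Ω contains every lonely vertex of Ω farther than λ^{0.14} from ∂Ω.*

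*Outline of the proof.* At a suitable scale, the boundary of a cap consists of many nearly circular arcs. Their positions have little entropy, so a prescribed arc must be realized with probability close to 1. Percolation closes such arcs into a ring, and the ring supports its interior.

## 5 The Order of the Critical Radius

Both bounds use parabolic coordinates. The label (m,x,y) ∈ ℤ×ℝ² stands for the point (m+ε²x/2, εy), and m is its *column*. If b is j ≥ 1 columns after a, define the *velocity* and *slack* by

p(a,b) = (y_b−y_a)/j, σ(a,b) = x_a − x_b − j·p(a,b)².

For j = 1,

|a−b|² = 1 − ε²σ(a,b) + ε⁴(x_a−x_b)²/4. (1)

The shear (m,x,y) ↦ (m, x+2qy−q²m, y−qm) preserves slack and area, and subtracts q from velocities. The *frame (u,q)* is obtained by translating u to the origin and applying this shear.

**Theorem 7.** *For a large constant C, a.a.s. G[Cλ^{1/3}] does not prune to one vertex.*

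*Outline of the proof.* We build the set of Lemma 3 from long straight legs joined by short turns. A leg of length ℓ succeeds with probability at least ℓ^{-1/2−o(1)}, and there is room for ℓ^{3/5−o(1)} attempts.

**Theorem 8.** *For a small constant c > 0, a.a.s. G[cλ^{1/3}] prunes to one vertex.*

*Outline of the proof.* An outermost survivor forces a binary tree of local maxima, each leaf of which has an empty box beneath it. The tree has bounded entropy per leaf.

Full proofs of Theorems 5–8 are in the Appendix.

### Combining the Theorems

*Proof of Theorem 1.* Apply Theorem 5 with ρ = s = Cλ^{1/3} and η = 1/2. Theorem 7 gives P(𝒞(ρ)) → 1, so ρ\* ≤ Cλ^{1/3}. By Theorem 6 and Lemma 4, G[s] a.a.s. has a nontrivial core when s ≥ 3ρ\*. Theorem 8 then gives ρ\* ≥ cλ^{1/3}/3.

Put s = 1/r. We may assume s ≥ 1/2, since otherwise the graph is complete.

If α > 0, then n = O(λ^{5/3}), so conditioning on n vertices multiplies probabilities by at most λ. For ρ = (1−η)ρ\*, the event 𝒞(ρ) therefore a.a.s. fails. Letting η → 0 in Theorem 5 proves part 1 and the upper bound in part 2.

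For the lower bound, apply Theorem 6 with ρ = (1+η)ρ\* and with Ω the union of all discs of radius (1+2η)ρ in the square. Its area is s² − (4−π)(1+2η)²ρ². Now use Lemma 4.

If α = 0, tile all but an o(1) fraction of the square by squares of side Mρ\*. Within one tile, the binomial and Poisson processes are at total variation distance o(1). Apply Theorem 6 in each tile, keeping Ω at distance 3 from its boundary. The expected fraction of deleted vertices is O(M^{-2}) + o(1), and M is arbitrary. ∎

## 6 Discussion

**Remark [Contractible but not prunable].** Müller and Stehlík [12] showed that the clique complex of G(n,r) is a.a.s. contractible for r ≥ C(log n/n)^{1/2}. If also r = o(n^{-1/5}), pruning nevertheless deletes only o(n) vertices.

**Remark [Cop number two].** Two cops a.a.s. suffice for r ≥ C(log n/n)^{1/4} [5]. So the cop number is a.a.s. exactly 2 from that radius up to cn^{-1/5}.

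## 7 Conclusion

Pruning rounds off the corners of a random geometric graph to a deterministic radius. It destroys the graph when no disc of that radius fits. We do not show that ρ\*(λ)/λ^{1/3} converges, which is why the sharp threshold is stated in n for given λ. The case α = 1/2 also remains open.

# Appendix: Proofs of the Theorems

## A.1 Two Lemmas

**Lemma 9** (after [9]). *For each k there is ζ > 0 with the following property. Let each site of (ℤ/M)×{0,…,H} be good with probability at least 1−ζ. Suppose sites at pairwise distance more than k are mutually independent. With probability at least 1−M2^{-H}, there are good sites (i,h(i)), i ∈ ℤ/M, with |h(i+1)−h(i)| ≤ 1.*

*Proof.* Start anywhere in row 0. Allow steps upward from bad sites, and steps diagonally downward from any site. Let h(i) be the highest reachable row in column i. This choice works unless row H is reachable.

A self-avoiding path to row H with t steps visits at least t/2 bad sites. So row H is reachable with probability at most M·Σ_{t≥H} 3^t ζ^{t/(2(2k+1)²)}. ∎

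Call two points *tight* if their distance lies in [1−δ₁,1].

**Lemma 10.** *W.o.p. the following hold for all points u, u′ of the plane within 2λ of the origin.*

- **(R1)** *Let u lie on the boundary of a disc of radius R₀. Some v ∈ V with 1/(4R₀) ≤ |v−u| ≤ 1/R₀, in a direction within o(1) of the inner normal, is within distance 1 of every point of the disc that is within distance 1 of u.*
- **(R2)** *Within angle λ^{-0.34} of any direction from u, some lonely vertex is tight with u. Within 1° of any direction, some lonely z has 1−δ₀/100 ≤ |z−u| ≤ 1.*
- **(R3)** *If 2.8 ≤ |u−u′| ≤ 2.9, there are lonely z, z′ with uz, zz′ and z′u′ tight.*

*Proof.* It suffices to treat a net of mesh λ^{-2}, with the target regions slightly shrunk.

(R1) Take v at depth h ∈ [1/(4R₀),1/(2R₀)] and lateral offset |e| ≤ 1/(100R₀²). The expected number of such vertices has order log³λ. A point z of the disc with |z−u| = t ≤ 1 has depth at least t²/(2R₀). Hence

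|z−v|² ≤ t²(1−h/R₀) + h² + 3|e| < 1.

(R2) Choose cells of length δ₂ in the target region, 3δ₂ apart. The two regions contain Ω(λ^{0.17}) and Ω(λ^{0.51}) cells. Each independently contains a lonely vertex, with probability Ω(λ^{-0.16}) and Ω(λ^{-0.46}) respectively.

(R3) By (R2), choose Ω(λ^{0.34}) lonely vertices z tight with u, spaced at least λ^{-0.34} apart, at angles between 10° and 15° to one side of u′−u. The unit circles about z and u′ cross transversally. Take the crossing farther from the ray uz. It is bounded away from that ray, so the crossings are also Ω(λ^{-0.34}) apart.

Near each crossing, an unexamined region of area Ω(δ₁²) is tight with both z and u′. It contains a lonely vertex with probability Ω(λ^{-0.3}), independently for different z. ∎

## A.2 Proof of Theorem 5

In either model, a.a.s. the following hold within distance 3 of the square.

- No disc of radius 100δ₀ contains three vertices.
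- No twin pair straddles the boundary of the square.
- No two vertices that both have twins are at distance in [1−δ₀,1].

The expected numbers of violations are O(s²λ³δ₀⁴), O(sλ²δ₀³) and O(s²λ⁴δ₀⁵), all o(1). We also assume (R1), and that each point of the square is within λ^{-0.4} of a vertex of G[s].

Let f(u) = min{t : u ∈ K_t}, a 1-Lipschitz function. Let f̃(u) be the minimum of f over u and its twin, if it has one. Almost surely only twins share a value of f̃. Run f̃-pruning to the end, obtaining H and φ. Put a twin v of u ∈ H into B(u) if φ(v) = u. Lemma 2 gives:

(∗) H shields u from every vertex v ∉ B(u) of G[s] with f̃(v) ≤ f̃(u).

Let a maximize f on H, let t = f(a), and let ν be the outer normal of K_t at a. If t ≤ 1/2, then H is a clique and hence a single vertex. If 1/2 < t ≤ R₀, the vertex supplied by (R1) at a lies in the square and contradicts (∗).

Suppose t > R₀. If ρ < t < s/2+ηρ, the third alternative holds. Otherwise either K_t is a disc of radius at most ρ, or a is at distance at least ηρ from the flat sides of K_t. We claim that the part of H within 3Λ of a is a ρ-cap. Condition (C1) is immediate.

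Near a, the gradient of f has length at least 1/√2 and direction within o(1) of ν. So a vertex v in the 30° cone at u has f(v) ≤ f(u) − |u−v|/2. Near a side of the square, the gradient is within 45°+o(1) of that side's outer normal, so v lies in the square.

If u has a twin other than v, then |u−v| > 100δ₀. In every case f̃(v) ≤ f̃(u), so u is held by (∗). Statement (∗) also covers a twin of u. Its shield is at distance at least 1−δ₀ from u, and therefore has no twin. This proves (C2).

Vertices u, u′ at distance at most 2Λ are joined in G[s] by at most |u−u′|+2 edges, because Λλ^{-0.4} = o(1). Applying φ proves (C3). ∎

## A.3 Proof of Theorem 6

Let γ be a circular arc and let ω > 0. Its *sector* consists of the points within ω of the circle that project radially onto γ. The *rim* is the part of the sector within distance 3 of its inner side or its two ends. Let ν be the outer normal at the midpoint of γ. Call γ *solid* if its sector contains a family of marked vertices such that:

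- **(S1)** every member outside the rim is (ν,25°)-held;
- **(S2)** every member is shielded by a member from each twin outside its halo;
- **(S3)** every radial segment of the sector passes within distance 4 of a member that is within ω/2 of γ.

This event depends only on V within distance 3 of the sector. Put θ = η/200. For an arc of curvature κ and length T, we always take ω = θκT². Let P(κ,T) be the probability that it is solid.

**Step 1: a cap contains many nearly circular pieces.** Assume (R1), and let H be a ρ-cap. Then ρ ≥ R₀. Place the apex at the origin with ν vertical. Let g be the upper concave envelope of H, with right derivative g′. By (C1), g(x) ≤ −x²/(2ρ). So supporting lines with slope |p| ≤ Λ/(10ρ) touch H at |x| ≤ Λ/5.

Suppose two such lines, with slopes p > p′, touch H at abscissae a distance d apart with midpoint x₀. We claim that

p − p′ ≤ 4(d+3)/R₀. (2)

Otherwise, maximize y − (p+p′)x/2 + (x−x₀)²/R₀ over members with |x−x₀| ≤ d+3. Where |x−x₀| ≥ d+2, the linear part is at least (p−p′)(d+3)/4 below its maximum. This loss exceeds the quadratic term, so the maximizer u has |x−x₀| < d+2.

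The neighbours of u in H then lie under a parabola of curvature (2+o(1))/R₀ and slope o(1). Hence they lie in a disc of radius R₀ through u. By (R1), u is not held, a contradiction.

By (2), g is defined on [−Λ′,Λ′], where Λ′ = λ^{0.231}. For a subinterval J, let c(J) be the decrease of g′ over J divided by |J|. Then c(J) ≤ 16/R₀ when |J| ≥ 1. Moreover

∫₀^{Λ′} 2x·c([−x,x]) dx = −g(Λ′) − g(−Λ′) ≥ Λ′²/ρ.

The range x ≤ Λ′/log λ contributes o(Λ′²/ρ). So some J with |J| ≥ Λ′/log λ has c(J) ≥ (1−o(1))/ρ.

Put b = ⌈log λ⌉ and τ = b^{-1/2}. Split J into b³ equal parts. If some part J′ has c(J′) > (1+τ)c(J), replace J by J′ and repeat. This stops after O(τ^{-1} log log λ) rounds. We end with

|J| = λ^{0.231−o(1)}, κ := c(J) ∈ [(1−o(1))/ρ, 16/R₀].

Group the parts into N = b² blocks of length Z = |J|/N. Call a block J′ *round* if c(J′) ≥ (1−√τ)κ. Every part has c ≤ (1+τ)κ, so all but a fraction √τ of the blocks are round.

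On a round block with left end x₁, the same upper bound gives g′(x) = g′(x₁) − κ(x−x₁) + o(κZ). Thus g is within o(κZ²) of a circle of curvature κ there.

Finally, apply (C3) to consecutive vertices of the envelope. This gives a path in H that runs over J within O(√Λ) = o(κZ²) of the graph of g.

**Step 2: arcs are solid with probability near 1.** Fix ζ > 0. We show that P(κ,T) ≥ 1−ζ for some κ in the above range and some T = λ^{0.231−o(1)}.

Let k be a large constant, and put θ′ = θ/(100k²) and T = Z/(2k). Associate with the cap a *record* consisting of:

- a, ν, J and κ, rounded to precision λ^{-10};
- the set of round blocks;
- g and g′ at the left end of each block, rounded to precision θ′κZ² and θ′κZ.

The slope changes by at most 2κZ over a block. So the data of one block leave O(θ′^{-2}) choices for the next. There are at most λ^{O(1)}(C′θ′^{-2})^N records, with C′ absolute.

Over each round block, the record determines a circle within ω/3 of g. Choose k evenly spaced arcs of length T on it, inside the block.

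Each arc is solid. Keep the members of the cap in its sector that are at least 3/2 from the inner side and the ends. Add the twin-free members that shield them from their twins. No member of the cap lies beyond the outer side, so (C2) gives (S1) and (S2). The path from Step 1 gives (S3).

A record thus specifies at least kN/2 independent events. If every P(κ,T) were below 1−ζ, then

P(𝒞(ρ) and (R1)) ≤ λ^{O(1)}·[C′θ′^{-2}(1−ζ)^{k/2}]^N.

For large k the bracket is at most 1/2. Since N ≥ log²λ, this contradicts P(𝒞(ρ)) ≥ λ^{-3}.

**Step 3: a ring of solid arcs.** Put R = (1+η)/κ and D = λ^{0.129}, and fix a centre O. Take ⌈8πR/T⌉ equally spaced rays from O. For 0 ≤ h ≤ log²λ, let γ(i,h) be the arc of curvature κ and length T that is internally tangent, at its midpoint on ray i, to the circle of radius R+hω about O.

The solidity events have dependence range O(1/θ). Choose ζ from Lemma 9. W.o.p. there are solid arcs γ_i = γ(i,h(i)) with |h(i+1)−h(i)| ≤ 1. Call the members of their families *anchors*. Write |u| for the distance from O. Every anchor has R−D ≤ |u| ≤ R+D.

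Call a point x *covered* if some anchor a has |x−a| ≥ 30 and x−a within 10° of the inward direction at a. By (S3), the points with R−98D ≤ |x| ≤ R−97D are covered. So are the points within distance 4 of the inner side of a chosen sector.

The ends of γ_i are closer to O than its midpoint by (1+o(1))(κ−1/R)T²/8 ≥ 11ω. They lie beneath the middle of γ_{i±2}. Hence every point within distance 1 of a rim is covered.

**Step 4: filling the ring.** Let ψ decrease linearly from 80° at R−100D to 70° at R+D. A *descent* goes from a vertex u with |u| ≥ R−99D to a lonely vertex tight with u, in a direction within ψ(|u|) of inward. Let S consist of:

- the anchors;
- the vertices reachable from anchors by descents;
- the lonely vertices with |u| ≤ R−98D, which we call *deep*.

*Every covered lonely vertex x lies in S.* Assume x is not deep, and let a cover it. Take a zigzag of unit steps, each within 30° of x−a, from a to the point of the segment ax at distance 2.85 from x. By (R2), descents follow this zigzag with total error O(Dλ^{-0.34}) = o(1). Finish with (R3). Its three steps are within 40° of x−a, so they are descents too.

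We now check that S is a trap. Let u ∈ S and v ∉ B(u). If |u−v| > 2, then u shields itself. If v is a twin of u, then u is an anchor and (S2) applies. Otherwise we use

|z−v|² ≥ |z−u|² + 2(z−u)·(u−v). (3)

*Case 1: u is deep, or is an anchor in its rim.* Apply the second part of (R2) in the direction u−v. The resulting z is deep or covered, so it lies in S. By (3) it shields u.

*Case 2: u is any other anchor.* If v is in the 25° cone, use (S1). Otherwise u−v is at least 25°−o(1) from the outward direction. Apply the second part of (R2) at 68° from inward, on the side of u−v. This is a descent to some z with (z−u)·(u−v) ≥ δ₀/40. By (3), z shields u.

*Case 3: u is not deep and is reached by a descent from z₀.* Then |u| ≤ |z₀|−0.1, so ψ(|u|) ≥ ψ(|z₀|) + Ω(1/D). By (R2), there are descents from u to z₊ and z₋, on either side of inward, at angles ψ(|u|) − o(1/D).

The angular gaps between the directions to z₀, z₊ and z₋ are at most 180° − Ω(1/D). So one of these vertices z has (z−u)·(u−v) = Ω(δ₂/D). As δ₂/D = λ^{-0.639} is much larger than δ₁ and δ₀, (3) gives |z−v| > 1+δ₀.

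Thus S is a trap in the disc of radius R+D about O, and it contains every deep vertex. Note that R+D ≤ (1+η+o(1))ρ. Take the union of these traps over all O ∈ ℤ² whose disc lies in Ω. It is a trap with the required property. ∎

## A.4 Proof of Theorem 7

We first work with labels only. Let Π be a Poisson process of intensity 1 in each column. Write a → b if b is in the next column and σ(a,b) ≥ 0. Write a ⇝ b if there is a directed path from a to b whose inner points lie in Π. The model is invariant under translations, shears, y ↦ −y, and the time reversal (m,x) ↦ (−m,−x).

If b is i columns after a and j columns before c, then

σ(a,c) = σ(a,b) + σ(b,c) + (1/i+1/j)e², (4)

where e is the deviation of y_b from the linear interpolation of y_a and y_c.

Let ℓ be a large integer, and put

L = log ℓ, Q = L^{2/3}, w_j = min(jL, √j·L³), w = w_{3ℓ}.

In Steps 1–3, asymptotics and "w.o.p." refer to ℓ, and points range over a window of size polynomial in ℓ.

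**Step 1: concentration.** We claim that there is a constant γ ≥ 0 such that w.o.p., whenever b is j ≤ 3ℓ columns after a,

σ(a,b) ≥ γj+w_j ⟹ a ⇝ b ⟹ σ(a,b) ≥ γj−w_j. (5)

Let D_j be the least slack at which the origin reaches a point (j,x,0). Define D̃_j in the same way, but also allow a path to enter an inner column at any point (x,y) and leave it from (x−L/2,y). Then D̃_j ≤ jL/2.

W.o.p. all pairs two columns apart with slack at least L/2 are joined, because their possible midpoints fill an area Ω(L^{3/2}). On this event the extra moves can be replaced one at a time, so D_j = D̃_j.

In the modified model, let h_i(y) be the largest reachable x in column i. Then h_{i+1} lies between Th_i − L/2 and Th_i, where Th(y) = sup_{y′}(h(y′) − (y−y′)²). The conditional mean of h_j(0) given h_{i+1} is monotone in h_{i+1} and commutes with adding constants. So exposing the columns in order gives a martingale with increments at most L/2.

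By Azuma's inequality, w.o.p. |D_j−μ_j| ≤ 2√j·L², where μ_j is the median of D_j. The symmetries and a fine net make these bounds simultaneous for all a and b, at a cost of 1 in slack.

Use this with ℓ = i+j. Cutting a path at column i and using (4), and conversely joining two paths at a point of Π near the straight line, gives

|μ_{i+j} − μ_i − μ_j| = O(√(i+j)·log²(i+j)).

This error is increasing, and its quotient by (i+j)² is summable. Hence μ_j/j converges to some γ [8]. Repeated doubling gives |μ_j−γj| = O(√j·log²(2j)), and (5) follows.

Two consequences of (5) will be needed.

**(F1)** Let c be j ≤ 3ℓ columns after a, with σ(a,c) ≤ γj+2w. A point b on any path from a to c, i columns after a, has σ(a,b) = γi+O(w) and y_b = y_a + i·p(a,c) + O(√(iw)). This is immediate from (4).

**(F2)** Call c *extremal* for a if a ⇝ c, but this fails once x_c is increased by 2. Then the last step of every path from a to c has velocity within Q of p(a,c). The time-reversed statement also holds.

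To prove (F2), let b_i be the point of the path i columns before c. Then c is extremal for b_i, so σ(b_i,c) ≤ γi+w_i+2. By (4) and (5), p(b_i,c) and p(b_{⌈i/2⌉},c) differ by O(√(w_i/i)). Summing over successive halvings gives O(√L·log L) ≤ Q.

**Step 2: long legs.** A *chain* is a sequence in which any three consecutive terms a, b, c have increasing columns, a ⇝ c, and b lies on every path from a to c.

A step z → c is *clear* if σ(z,c) ≤ 1 and c is the only b ∈ Π in its column with 0 ≤ σ(z,b) ≤ 4 and |y_b−y_c| ≤ 3. This region has area 24. Identity (4) gives:

**(F3)** If z → c is clear, and c → d has slack at most 1 and velocity within 2 of p(z,c), then z, c, d is a chain.

Let o be the origin, ℓ ≤ m ≤ 2ℓ and |y| ≤ ℓ/2. A *leg* to (m,y) consists of u, z, c ∈ Π in columns 1, m−1, m such that:

- y_c ∈ [y,y+1] and |σ(o,c)−γm| ≤ 2w;
- o ⇝ c, and every such path passes through u and z;
- the steps o → u and z → c have slack at most 1 and |p| ≤ 2Q;
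- the step z → c is clear.

Then o, u, z, c is a chain. *We claim that a leg exists with probability at least ℓ^{-1/2−o(1)}.*

Fix y′ ∈ [y,y+1], and consider the pairs (x,x′) with (0,x,0) ⇝ (m,x′,y′). They form a union of quadrants {x ≥ A(u), x′ ≤ A′(z)}, one for each pair u ⇝ z of points of Π in columns 1 and m−1. Here A(u) = x_u+y_u² and A′(z) = x_z−(y_z−y′)².

Call (u,z) a *corner* if its quadrant is maximal. Call it *tame* if its two end steps also have |p| ≤ 2Q. Under (5), the boundary of the union lies within w of a line of slope 1, so some corner has A(u) ∈ [0,3w]. By (F2), every corner is tame.

A tame corner is *clean* if Π has no point in the two strips

{A(u) < A ≤ A(u)+1}, {A′(z)−1 ≤ A′ < A′(z)},

taken in columns 1 and m−1 and restricted to end velocities |p| ≤ 2Q. Points in these strips do not affect whether (u,z) is a tame corner. By the Mecke formula, the expected number of clean corners with A(u) ∈ [0,3w] is at least e^{-8Q}/2. Their number is bounded by a Poisson variable of mean O(Qw), so failure of (5) contributes negligibly.

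Assume (5), and take (x,x′) in the unit square [A(u),A(u)+1]×[A′(z)−1,A′(z)] of a clean corner. No other corner uses the strips, so each endpoint is extremal for the other. By (F2), every path has end velocities |p| ≤ 2Q. Since the strips are empty, its quadrant contains that of (u,z). Hence it passes through u and z.

These squares are disjoint for distinct clean corners. Let Y be the set of positions c that are extremal for o and satisfy the first three conditions of a leg. Translation invariance and integration over y′ give E|Y| = Ω(e^{-8Q}/w).

The set Y is determined by the columns before m, and |Y| ≤ 2. So with probability at least e^{-26}E|Y|, some c ∈ Y is the only point of Π in Y and in the region that defines clearness. This proves the claim.

**Step 3: turning.** Put J = ⌈ℓ^{1/10}⌉ and W = √(ℓw). A *slot* is a pair (m,kW/J), where m ∈ [ℓ,2ℓ] is a multiple of ⌈wL⌉ and 0 ≤ k < J. There are ℓ^{3/5−o(1)} slots.

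Given a unit interval I, call a slot *open* if it has a leg with p(o,u) ∈ I. By Step 2 and the pigeonhole principle, we can fix I ⊂ [−3Q,3Q] and an integer K ≥ 1 such that

K·π₀ ≥ ℓ^{1/10−o(1)}, where π₀ = P(at least K slots are open).

Call (o,q) *fertile* if at least K slots are open in the frame (o,q).

**Lemma 11.** *Fix (o,q) and q\* with 1 ≤ |q\*−q| ≤ 20. W.o.p., if (o,q) is fertile, then there is a chain from o to some o′ ∈ Π such that:*

- *(o′,q′) is fertile for some q′ = q\*−k/(10J) with 0 ≤ k < J;*
- *the first step has slack at most 1 and velocity in q+I;*
- *the last step is clear and has velocity in q′+I;*
- *o′−o = (j, −(γ+q²)j+o(ℓ), qj+o(ℓ)) for some j ∈ [ℓ,3ℓ].*

By (F3), such chains can be concatenated.

*Proof.* Work in the frame (o,q). Give the slot (m₀,y₀) = (m₀,kW/J) the direction q′ = q\*−k/(10J). Write j = m−m₀ and t = y−y₀. For a large constant C₁, define its *tube* by

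1 ≤ j ≤ 3ℓ, |t−q′j| ≤ C₁√(jw), |x+γm+2q′t−q′²j| ≤ C₁w.

*The tubes are disjoint.* For two slots with the same k, a common point would force their columns to differ by O(w), which is false.

For different k, reflect so that the directions are positive. Let the slots have y₁ < y₂, so that their directions satisfy q₁ ≥ q₂+1/(10J). In each tube we have t ≥ −O(w) and j = O(t⁺+w), where t⁺ = max(t,0). Hence x+γm = −q′t + O(√(t⁺w)+w). At a common point, with t = y−y₁,

(q₁−q₂)t + q₂(y₂−y₁) = O(√(t⁺w)+w) ≤ t⁺/(10J) + O(Jw).

This gives W/J = O(Jw). But W/J = ℓ^{0.65+o(1)} and Jw = ℓ^{0.6+o(1)}.

Now examine the slots in order of column. At an open slot, extend its leg by O(Q) clear steps, changing the velocity by at most 2 each time, until it lies in q′+I. A clear step with velocity in a prescribed unit interval exists with probability at least e^{-28}. These steps examine only the tube. Call the endpoint o′. The slot *succeeds* if the extension exists and (o′,q′) is fertile for the restriction of Π to the tube.

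By (F1), under (5), every path relevant to the fertility of (o′,q′) lies in the tube. So restricted and unrestricted fertility agree w.o.p.

The tube is disjoint from the columns up to m₀ and from all earlier tubes. Conditionally on those, an open slot succeeds with probability at least e^{-O(Q)}π₀ = ℓ^{-o(1)}π₀. The probability that K slots are open and none succeeds is therefore at most exp(−ℓ^{1/10−o(1)}). ∎

The tubes also provide a starting point. They give at least K independent trials, each begun from a point of Π in a unit box at its slot. So w.o.p. one of them yields a fertile pair.

**Step 4: steering around a circle.** Put ξ = x+(γ+25)m, and use q\* ∈ {±2,±4,±6,±8}. Along a leg with |q\*| ≤ 4, ξ increases at an average rate of at least 7 per column. With |q\*| ≥ 6, it decreases at an average rate of at least 7.

Let h be a 1-Lipschitz function of m. At each fertile pair, choose a next q\* different from the current one. Give it the sign opposite to y, and take |q\*| ≤ 4 exactly when ξ < h(m). If |y| and |ξ−h(m)| start below 100ℓ, they remain below C₀ℓ for an absolute constant C₀.

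Define ε by λε³ = 2. Let M be a multiple of ℓ with M ∼ C₂/ε, for a large constant C₂. Let R be the circumradius of the regular M-gon with side 1−(γ+25)ε²/2. For m ∈ ℤ/M and |ξ|,|y| ≤ log³λ, place (m,ξ,y) at

polar angle 2πm/M + ε²ξ/(2R), radius √(R²+2Rεy).

This identifies Π in that range with part of V. For points in consecutive columns, with bounded y-coordinates and bounded difference in ξ,

|a−b|² = 1 − ε²(σ(a,b) + O(1/C₂) + o(1)).

Call a site (i,h), with i ∈ ℤ/(M/ℓ) and 0 ≤ h ≤ log²λ, *good* if the following hold around the point (m,ξ,y) = (iℓ,hℓ,0).

1. Lemma 11 holds for every o ∈ Π within 2C₀ℓ and all directions in use.
2. Some fertile pair with such a direction lies within 90ℓ.
3. Within a sufficiently large constant multiple of ℓ, adjacency between consecutive columns agrees with →.

Paths of slack O(ℓ) stay within distance O(ℓ), so the dependence range does not grow with ℓ. Fix ℓ so that conditions 1 and 2 fail with probability below ζ/2, with ζ from Lemma 9. Then fix C₂ so that condition 3 does too, for large λ.

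Lemma 9 a.a.s. gives a closed Lipschitz path of good sites. Steering along it gives an infinite chain that winds around the circle.

Let a, b, c be consecutive terms, with c lying j columns after a. Then |a−c| = j−O(ℓε²). A graph path from a to c with at most j edges therefore has exactly j edges. Its vertices lie within O(ℓε²) along, and O(ℓε) across, the equally spaced points of the segment ac. By condition 3 it is a directed path, so it passes through b.

The vertices that the chain visits infinitely often thus satisfy Lemma 3. They and the connecting paths lie in a square of side 3R = O(λ^{1/3}). ∎

## A.5 Proof of Theorem 8

Let s = cλ^{1/3} and ε = 1/(20s). Let f be the distance from the centre, and let H be the result of f-pruning. Let a maximize f on H. If f(a) ≤ 1/2, then H is a single vertex, so assume otherwise.

Use labels with origin a and with the y-axis pointing outward. The *size* of a label is max(|m|,|x|,|y|). We consider only vertices of size at most ε^{-1/10}. Those in H satisfy y ≤ −9m². The intensity in each column is μ = λε³/2, a constant that tends to infinity as c → 0.

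Put κ_k = 8−2^{2−k}, T₀ = 3 and T_k = C₃^k·T_{k−1}, for a large absolute constant C₃. For u ∈ H, call (u,q) a *k-peak* if no z ∈ H has coordinates in the frame (u,q) with

δ := y+κ_k m² ≥ 1 and size at most T_k δ³.

The pair (a,0) is a k-peak for every k. Let K = ⌈2 log₂ log λ⌉. Since log T_k = O(k²+1), all peaks constructed below have size and tilt q at most λ^{o(1)}.

**Step 1: a 0-peak has an empty box beneath it.** In its frame, consider the box {m = 0, |x| ≤ 1, −2 ≤ y ≤ −1}. Its points are displaced from u almost exactly along the inward normal at a. They lie in the square and have f < f(u).

Suppose the box contains a vertex v, with y_v = −h. Lemma 2 gives z ∈ H with |z−u| ≤ 1 < |z−v|. These inequalities show that z is at most ελ^{o(1)} below u. It is also below the tangent line at a. Hence it lies in a neighbouring column and has size λ^{o(1)}.

By (1), in the frame (u,q), the slack between u and z is at least −o(1), and that between v and z is at most o(1). The first minus the second equals 2hy_z+h²±x_v. It follows that y_z ≥ −2 and |x_z| ≤ y_z²+4|y_z|+6. So δ = y_z+4 ≥ 2, and z has size at most 3δ³. This contradicts the definition of a 0-peak.

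**Step 2: a k-peak has two (k−1)-peaks nearby.** Work in its frame. Let P ∈ {0,100^k} and Δ = κ_k−κ_{k−1}. Put g = y − Pm + κ_{k−1}m².

Start with u₀ at the origin. Give u_i, in column m_i, the tilt q_i = P − 2κ_{k−1}m_i. If (u_i,q_i) is not a (k−1)-peak, let u_{i+1} be a vertex that violates the definition. Then g increases by the corresponding δ ≥ 1.

Call a vertex *low* if y+κ_k m² < 1. A low u_i satisfies 0 ≤ g(u_i) < 1 − Pm_i − Δm_i². Therefore

|m_i| ≤ P/Δ + Δ^{-1/2}, g(u_i) ≤ Γ := 1+P²/(4Δ), |q_i| ≤ e^{O(k)}. (6)

If u₀,…,u_i are low, summing the steps shows that u_{i+1} has size at most e^{O(k)}T_{k−1}g(u_{i+1})³. Suppose u_{i+1} has δ = y+κ_k m² ≥ 1. Then g(u_{i+1}) ≤ Γδ, so its size is at most T_kδ³ when C₃ is large. This contradicts the k-peak.

So every u_i is low. By (6) the process stops, at a (k−1)-peak of size at most T_k. The two values of P give the two children.

**Step 3: counting trees.** From (a,0) we obtain a binary tree with 2^K leaves, each with an empty box of area 2. Boxes in different columns are disjoint.

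Consider two leaves in the same column whose branches split at level k. Along each branch, compare the tilt with P − 2κ_{k−1}m in the frame of the common ancestor. By (6), level j < k changes the difference by at most 6·100^j. So the tilts of the two leaves differ by at least 100^k/2, and their boxes overlap in area at most 4/100^k. Each box therefore overlaps all the others in total area less than 1/20.

Record for each node its column, its tilt q, and the values of y and x+2qy rounded to precision 1/10. A child's tilt is determined by its column and its parent's record. Given the record of a node at level k, each child has T_k^{O(1)} possible records. The number of recorded trees is at most

exp(O(Σ_k 2^{K−k}k²)) = exp(O(2^K)).

Each leaf's record determines a sub-box of area at least 1.4. So each recorded tree determines an empty set of area at least 2^K.

Sum over the choice of a by the Mecke formula. The probability that H has more than one vertex is at most

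λs²·exp(−(μ−O(1))·2^K).

Since 2^K ≥ log²λ, this tends to 0 once c is small enough. ∎
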